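# Counting Intersections to Efficiently Combine Nearly Hierarchical Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinto Prieto and de Haan showed that beliefs obtained by combining simple support functions with Dempster's rule can be computed in time $2^k\cdot\mathrm{poly}(|x|)$. Here $x$ is the input, and the level of merging $k$ measures how far the evidence is from a hierarchy. Their proof decomposes the evidence, calls the algorithm of Shafer and Logan, and reassembles the answer using two lemmas. In this paper, we replace all of these steps by one counting argument: the focal elements of $n$ simple support functions have at most $n2^k+2$ distinct intersections. Applying the rule directly therefore meets the time bound, and it yields the entire combined mass function. Separately, we extend the result to a smaller parameter, and to evidence against the members of a second family whose level of merging is at most $k$.

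## 1 INTRODUCTION

Dempster-Shafer Theory [Dempster, 1967, Shafer, 1976] represents uncertain evidence by placing weights on sets of possible states. In the simplest case, a piece of evidence is either reliable, and then confines the true state to a given set, or unreliable, and then says nothing. Dempster's rule combines $n$ independent pieces of this kind by considering each selection of reliable pieces and intersecting the selected sets.

There are $2^n$ selections, but many may lead to the same set. Suppose that exactly one of six components of a machine is faulty, and that four tests point to $\{1,2\}$, $\{2,3\}$, $\{4,5\}$ and $\{1,2,3,4,5\}$. The only new nonempty set obtained by intersecting these is $\{2\}$. It comes from the one pair of sets that are neither nested nor disjoint.

Using Dempster's rule is #P-hard in general [Orponen, 1990], but Shafer and Logan [1987] gave a polynomial-time algorithm for hierarchical evidence. Pinto Prieto and de Haan [2022] introduced the *level of merging* $k$ of an arbitrary family of sets. Their main theorem on combining evidence (Theorem 6.6; we use the numbering of their submitted version) concerns simple support functions focused on members of such a family. It states that the belief and plausibility of each member, and of its complement, can be computed in time $2^k\cdot\mathrm{poly}(|x|)$.

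Their proof is the only earlier one that we know of. It builds a hierarchy by merging sets, combines the evidence inside each merged set, and replaces the outcome by a simple support function. It then runs the Shafer-Logan algorithm. One lemma justifies the replacement, and another recovers the beliefs inside the merged sets.

**Contributions** We prove this theorem in full by showing that the direct implementation of Dempster's rule is already fast enough. The proof uses only the definitions. The algorithm builds no hierarchy, does not need to know $k$, and answers queries about all subsets of the frame. We also give two extensions, on which the main proof does not depend.

The algorithm itself is standard (see, e.g., Osswald, 2012, Algorithm 1), and working within the intersections of the focal elements is a known idea (see, e.g., Chaveroche et al., 2021). Our count has two close precedents. Gordon and Shortliffe [1985] use the fact that evidence for members of a hierarchy produces no new focal elements. Pinto Prieto and de Haan [2022, Proposition 3.2] use the fact that focal elements of constant size have polynomially many intersections. What we add is that, for any family, looking at the smallest set in an intersection bounds the number of intersections in terms of $k$.

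**Outline** Section 2 fixes the definitions, and Section 3 proves the theorem. Section 4 presents the extensions. The proof of the statement marked with $\star$ is in the appendix.

## 2 PRELIMINARIES

In this section, we collect the notions that we need. Throughout, $\Theta$ is a finite nonempty set, the *frame of discernment*, and $\overline{A}=\Theta\setminus A$.

**Definition 2.1** (Simple b.p.a.)**.** A *basic probability assignment (b.p.a.)* is a function $m:2^\Theta\to[0,1]$ with $m(\emptyset)=0$ whose values sum to 1. The sets with positive value are its *focal elements*. A b.p.a. is *simple*, or a *simple support function*, if it has exactly one focal element other than $\Theta$, called its *proper focal element*.

**Definition 2.2** (Dempster's rule of combination)**.** For b.p.a.'s $m_1,\dots,m_n$ and $C\subseteq\Theta$, let
$$\mu_n(C)=\sum_{C_1\cap\dots\cap C_n=C}\ \prod_{i=1}^n m_i(C_i).$$
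The combination $m=\bigoplus_{i=1}^n m_i$ is defined if $\mu_n(\emptyset)<1$. In that case, $m(\emptyset)=0$ and $m(C)=\mu_n(C)/(1-\mu_n(\emptyset))$ for $C\neq\emptyset$.

This agrees with iterating the binary rule, since intermediate normalizations only rescale all weights by a common factor.

**Definition 2.3** (Belief and plausibility)**.** For $Q\subseteq\Theta$, let $\mathrm{Bel}_m(Q)=\sum_{C\subseteq Q}m(C)$ and $\mathrm{Plau}_m(Q)=1-\mathrm{Bel}_m(\overline{Q})$.

**Definition 2.4** (Conflict and hierarchy)**.** Two sets *conflict* if they intersect and neither contains the other. A *hierarchy* is a family in which no two sets conflict.

The input $x$ lists the frame and all given sets explicitly, and gives masses as fractions written in binary.

## 3 COMBINING EVIDENCE WITHOUT BUILDING A HIERARCHY

In this section, we recall the parameter of Pinto Prieto and de Haan [2022, Definitions 6.1 and 6.3], and then prove their theorem.

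### 3.1 MEASURING THE LEVEL OF MERGING

**Definition 3.1** (Level of merging)**.** Let $\mathcal A$ be a family of nonempty subsets of $\Theta$. Start with the *original sets* $\mathcal O=\mathcal A$ and the *merged sets* $\mathcal M=\emptyset$, and apply these rules for as long as possible.

- **(R1)** If $A,A'\in\mathcal O$ conflict, remove both from $\mathcal O$ and add $A\cup A'$ to $\mathcal M$.
- **(R2)** If $A\in\mathcal O$ intersects $M\in\mathcal M$, remove $A$ from $\mathcal O$ and replace $M$ by $A\cup M$.
- **(R3)** If two distinct members of $\mathcal M$ intersect, replace them by their union.

The *level of merging* of $\mathcal A$ is the largest size of a set in the final $\mathcal M$, or 0 if there is no such set.

Example 6.5 of the same paper treats (R2) as not applying when $M\subsetneq A$, which can give a smaller level. All our proofs hold under both conventions and for any order of applying the rules.

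**Example 3.2.** For the four tests in the introduction, (R1) produces $\{1,2,3\}$. With (R2) as written, this set absorbs the other two, and the level of merging is 5. With the restricted (R2), the level is 3.

### 3.2 COUNTING INTERSECTIONS

The theorem of Pinto Prieto and de Haan is the case of the following statement in which $Q$ or $\overline Q$ belongs to $\mathcal A$.

**Theorem 3.3.** *Let $\mathcal A$ have level of merging $k$, and let $m_1,\dots,m_n$ be simple b.p.a.'s with proper focal elements $A_1,\dots,A_n\in\mathcal A$. In time $2^k\cdot\mathrm{poly}(|x|)$, one can decide whether $m=\bigoplus_{i=1}^n m_i$ is defined and, if so, list its focal elements with their masses and compute $\mathrm{Bel}_m(Q)$ and $\mathrm{Plau}_m(Q)$ for any given $Q\subseteq\Theta$.*

*Proof.* A set that leaves $\mathcal O$ is from then on contained in a merged set, so it has at most $k$ elements. By (R1), two conflicting sets cannot both remain in $\mathcal O$. Hence
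$$\min(|A|,|A'|)\le k\quad\text{whenever }A,A'\in\mathcal A\text{ conflict.}\tag{1}$$

Let $C$ be a nonempty intersection of one or more of the $A_i$, and let $A$ be a smallest of the sets being intersected. We claim that
$$C=A\quad\text{or}\quad |A|\le k.\tag{2}$$
If $C\ne A$, then one of the intersected sets, say $A'$, does not contain $A$. It is not contained in $A$ either, because $|A'|\ge|A|$. It intersects $A$, because $C\neq\emptyset$. So $A$ and $A'$ conflict, and (1) gives $|A|\le k$.

Since $C\subseteq A$, claim (2) leaves at most $2^k$ possibilities for $C$ for each choice of $A$. Counting $\emptyset$ and $\Theta$ as well, there are at most $n2^k+2$ intersections.

Now apply Dempster's rule directly. Write $s_i=m_i(A_i)$, and start with a table of weighted sets whose only entry is $(\Theta,1)$. For $i=1,\dots,n$, replace every entry $(C,w)$ by the two entries
$$(C,\ (1-s_i)w)\qquad\text{and}\qquad(C\cap A_i,\ s_iw),$$
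and then collect entries with the same set by adding their weights. By induction, the table after round $i$ represents $\mu_i$. The last table gives $\mu_n(\emptyset)$, then $m$ by normalization, and then $\mathrm{Bel}_m(Q)$ and $\mathrm{Plau}_m(Q)$ by summation.

Every set in a table is one of the intersections counted above, so each round creates at most $2(n2^k+2)$ entries. These can be collected by sorting, which costs only a polynomial factor because $k\le|\Theta|$. If $d$ is the product of the denominators of the $s_i$, then all weights are multiples of $1/d$ in $[0,1]$, so they have polynomially many bits. The total time is therefore $2^k\cdot\mathrm{poly}(|x|)$. □

## 4 EXTENSIONS

Pinto Prieto and de Haan [2022, Section 6.3] discuss two ways to go further: refining the parameter, and allowing complements as focal elements. In this section, we apply the counting argument to both.

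**Using a smaller parameter** Let the *overlap* $c$ of $\mathcal A$ be the largest value of $|A\cap A'|$ over conflicting $A,A'\in\mathcal A$, or 0 if there are no conflicts. In the terminology of Dukes [2014], the family is then $(c+1)$-laminar. By (1), we have $c\le k$.

**Proposition 4.1.** *Theorem 3.3 holds with the overlap $c$ in place of $k$, for the same algorithm.*

*Proof.* The proof of (2) shows that either $C$ is one of the $A_i$, or $C\subseteq A_i\cap A_j$ for a conflicting pair. So every table has at most $2+n+\binom n2 2^c$ entries. □

The gain can be exponential. For the rows and columns of a $q\times q$ grid with $q\ge2$, everything merges into one set, so $k=q^2$, whereas $c=1$.

**Allowing evidence against sets** With complements, listing all focal elements is no longer feasible. The singletons form a hierarchy, yet their complements have $2^{|\Theta|}$ intersections (see Osswald, 2012). Individual beliefs can still be computed.

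**Theorem$^\star$ 4.2.** *Let $\mathcal A$ and $\mathcal B$ be given families, each with level of merging at most $k$. Let $m_1,\dots,m_n$ be simple b.p.a.'s, each with a proper focal element that is a member of $\mathcal A$ or the complement of a member of $\mathcal B$. In time $2^k\cdot\mathrm{poly}(|x|)$, one can decide whether $m=\bigoplus_{i=1}^n m_i$ is defined and, if so, compute $\mathrm{Bel}_m(Q)$ and $\mathrm{Plau}_m(Q)$ for any given $Q\subseteq\Theta$.*

No relation between $\mathcal A$ and $\mathcal B$ is required. Taking for $\mathcal B$ the final hierarchy $\mathcal O\cup\mathcal M$ obtained from $\mathcal A$ gives the extension indicated by Pinto Prieto and de Haan. Taking $\mathcal A=\mathcal B$ to be a hierarchy recovers the polynomial-time computability shown by Shafer and Logan [1987], though not their precise running time.

## 5 CONCLUSION

We have shown that the direct application of Dempster's rule to simple support functions runs in time $2^k\cdot\mathrm{poly}(|x|)$, because only a few intersections ever arise. The exponential factor in fact depends only on the overlap $c$ of conflicting sets. Our treatment of evidence against sets still uses the level of merging, and we leave open whether the overlap suffices there too.

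## A ADDITIONAL PROOFS

The following proof uses the probabilistic reading of the rule due to Dempster [1967]. Like Gordon and Shortliffe [1985], we treat evidence for and against sets separately. Like Shafer and Logan [1987], we recurse along a hierarchy.

*Proof of Theorem 4.2.* Let $A_i$ be the proper focal element of $m_i$, and let $s_i=m_i(A_i)$. Call $i$ *positive* if $A_i\in\mathcal A$. Otherwise call $i$ *negative*, and write $B_i=\overline{A_i}\in\mathcal B$.

Make each index $i$ *active* independently with probability $s_i$. Let $X$ be the intersection of the $A_i$ over the active positive indices, with $X=\Theta$ if there are none. Let $U$ be the union of the $B_i$ over the active negative indices. Then $\mu_n$ is the distribution of $X\setminus U$. Since $X$ and $U$ are independent, the probability that $X\setminus U$ intersects $Q$ is
$$\pi(Q)=1-\sum_C\Pr[X=C]\cdot\Pr[C\cap Q\subseteq U].$$
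The combination is defined exactly when $\pi(\Theta)>0$. In that case, $\mathrm{Plau}_m(Q)=\pi(Q)/\pi(\Theta)$ and $\mathrm{Bel}_m(Q)=1-\pi(\overline Q)/\pi(\Theta)$.

The proof of Theorem 3.3 computes the distribution of $X$ as a table with at most $n2^k+2$ entries. It thus suffices to compute $\Pr[D\subseteq U]$ for any given $D$ in polynomial time, after preprocessing in time $2^k\cdot\mathrm{poly}(|x|)$.

*Preprocessing.* Run the procedure of Definition 3.1 on $\mathcal B$. This takes polynomial time, as each rule decreases $|\mathcal O|+|\mathcal M|$. At the end, no two original sets conflict, the merged sets are pairwise disjoint, and an original set can intersect a merged set only by strictly containing it. Hence $\mathcal H=\mathcal O\cup\mathcal M$ is a hierarchy in which every merged set is minimal under inclusion.

Assign each negative index $i$ to $B_i$ if $B_i\in\mathcal O$, and otherwise to the merged set containing $B_i$. For $H\in\mathcal H$, let $U_H\subseteq H$ be the union of the $B_i$ over the active indices assigned to $H$. The sets $U_H$ are independent, and their union is $U$.

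- For $H\in\mathcal O$, compute $t_H=1-\prod_i(1-s_i)$, where $i$ ranges over the indices assigned to $H$. Then $U_H=H$ with probability $t_H$, and $U_H=\emptyset$ otherwise.
- For $H\in\mathcal M$, tabulate $g_H(D)=\Pr[D\subseteq U_H]$ for the at most $2^k$ sets $D\subseteq H$. To do so, start with the function $g$ that is 1 at $\emptyset$ and 0 elsewhere. For each index $i$ assigned to $H$, replace $g$ by $D\mapsto(1-s_i)g(D)+s_i\,g(D\setminus B_i)$. This update conditions on whether $i$ is active.

*Queries.* For $\mathcal G\subseteq\mathcal H$, let $f(\mathcal G,D)=\Pr[D\subseteq\bigcup_{H\in\mathcal G}U_H]$. We need $f(\mathcal H,D)$. The value $f(\emptyset,D)$ is 1 if $D=\emptyset$, and 0 otherwise.

If $\mathcal G\neq\emptyset$, take a largest $H\in\mathcal G$. The other members split into the family $\mathcal G_{\mathrm{in}}$ of those inside $H$ and the family $\mathcal G_{\mathrm{out}}$ of those disjoint from $H$. If $H\in\mathcal M$, then $\mathcal G_{\mathrm{in}}=\emptyset$. Only members of $\mathcal G_{\mathrm{out}}$ can help to cover $D\setminus H$, and none of them can help to cover $D\cap H$. By independence,
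$$f(\mathcal G,D)=f(\mathcal G_{\mathrm{out}},D\setminus H)\cdot
\begin{cases}
g_H(D\cap H)&\text{if }H\in\mathcal M,\\
t_H+(1-t_H)\,f(\mathcal G_{\mathrm{in}},D\cap H)&\text{if }H\in\mathcal O.
\end{cases}$$
Since $|\mathcal G_{\mathrm{in}}|+|\mathcal G_{\mathrm{out}}|=|\mathcal G|-1$, evaluating $f(\mathcal H,D)$ takes at most $2|\mathcal H|+1$ calls. All these probabilities are multiples of $1/d$, with $d$ as in the proof of Theorem 3.3, so each arithmetic operation takes polynomial time. □
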